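# Statistical Inference via Local SGD with Unknown Local Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random scaling gives online confidence intervals from the path of Local SGD. When the number of local steps grows, the existing construction uses this schedule in both the normalizer and the critical value. This paper asks whether the server needs to know the schedule at all. We let every client follow its own unreported schedule, so that the studentized statistic is no longer pivotal. We prove that if the schedules are concave, the *classical* critical values remain asymptotically valid, with no inflation, at every confidence level of 90% or more. Constant, logarithmic and sublinear power schedules are covered in any combination. The key result is an exact inequality for the Kiefer–Vogelsang–Bunzel statistic: among variance profiles with a nondecreasing concave reciprocal, the constant profile maximizes the rejection probability. Monotonicity alone is not enough at any level. We also show that the interval calibrated to a growing schedule undercovers at every level if one client keeps a constant schedule.

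## 1 Introduction

In federated learning, $K$ clients fit a common model while keeping their data private. Client $k$ has weight $p_k>0$, with $\sum_kp_k=1$, and draws samples from a distribution $\mathcal D_k$. The target is the minimizer $\boldsymbol x^*$ of
$$
f(\boldsymbol x)=\sum_{k=1}^Kp_kf_k(\boldsymbol x),\qquad f_k(\boldsymbol x)=\mathbb E_{\xi\sim\mathcal D_k}f_k(\boldsymbol x;\xi).
$$
Local SGD (McMahan et al., 2017; Stich, 2019) saves communication by taking $E_m$ local steps in round $m$ before the server averages the results.

Li, Liang, Chang and Zhang (2021) developed statistical inference for this algorithm with a growing schedule $\{E_m\}$. Their random scaling interval weights round $m$ by $1/E_m$ in the normalizer. For $E_m\asymp m^\beta$, it takes its critical value from a table indexed by $\beta$. At 95% confidence, that value falls from about $6.75$ at $\beta=0$ to about $4.99$ at $\beta=2/3$.

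This calibration requires a single schedule known to the server. However, the number of steps a client can take depends on how fast its data arrive. If client $k$ takes $E_m^k$ steps and has gradient covariance $\boldsymbol S_k$, the noise in round $m$ has covariance $\sum_kp_k^2\boldsymbol S_k/E_m^k$. Its evolution over time involves the unknown $\boldsymbol S_k$, even when the step counts are reported.

We therefore ask three questions:

1. Can the server ignore the schedules and keep the classical critical value?
2. Which property of the schedules makes this possible?
3. What happens if the server calibrates to a schedule that is not followed?

The answer to the first question is yes for all concave schedules. Let $B$ be a standard Brownian motion. Let $F$ be a distribution function on $[0,1]$ with density proportional to $1/E$, where $E$ is nondecreasing and concave. We prove that for every $c\ge5.3$,
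$$
\mathbb P\Big(B(1)^2>c^2\!\int_0^1\!\big(B(F(s))-sB(1)\big)^2ds\Big)\le\mathbb P\Big(B(1)^2>c^2\!\int_0^1\!\big(B(s)-sB(1)\big)^2ds\Big).\tag{1}
$$
This range contains the 90% critical value $5.323$ and the 95% critical value $6.747$. Concavity is preserved when the clients' noises are pooled, so (1) applies to any mixture of concave schedules.

For the second question, we show that (1) depends on the shape of the schedule. At every level, it fails for some increasing convex $E$ arbitrarily close to a constant. Without a shape restriction, a nominal 5% test can reject with probability above 7.6%. For the third question, a single lagging client makes the schedule-calibrated interval undercover at every level.

We prove (1) by reducing it to a sharp inequality between the determinant of a one-dimensional Schrödinger operator and the integral of its torsion function. That argument does not involve SGD, and it applies equally to self-normalized tests for time series.

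Section 2 describes the procedure and earlier work. Section 3 gives the Gaussian approximation, Section 4 gives the results on inference, and Section 5 concludes. The proofs are in the appendix.

## 2 Problem Formulation

### 2.1 Local SGD

Fix a starting point $\bar{\boldsymbol x}_1$, effective step sizes $\gamma_m$, and deterministic positive integers $E_m^k$. In round $m\ge1$, client $k$ sets $\boldsymbol x_{m,0}^k=\bar{\boldsymbol x}_m$ and runs
$$
\boldsymbol x_{m,i+1}^k=\boldsymbol x_{m,i}^k-\frac{\gamma_m}{E_m^k}\nabla f_k(\boldsymbol x_{m,i}^k;\xi_{m,i}^k),\qquad 0\le i<E_m^k,
$$
with independent samples $\xi^k_{m,i}\sim\mathcal D_k$. The server then forms $\bar{\boldsymbol x}_{m+1}=\sum_kp_k\boldsymbol x^k_{m,E_m^k}$. Dividing by $E_m^k$ prevents fast clients from changing the objective, as in Wang et al. (2020). For a common schedule, this is the algorithm of Li et al. (2021).

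The server picks $b\ge0$ and sets $w_m=m^b$ and $W_n=\sum_{m\le n}w_m$. It computes
$$
\bar{\boldsymbol y}_n=\frac1{W_n}\sum_{m=1}^nw_m\bar{\boldsymbol x}_m,\qquad
\widehat{\boldsymbol V}_T=\frac1{W_T^3}\sum_{n=1}^Tw_nW_n^2(\bar{\boldsymbol y}_n-\bar{\boldsymbol y}_T)(\bar{\boldsymbol y}_n-\bar{\boldsymbol y}_T)^\top.\tag{2}
$$
Both quantities can be updated online after expanding the product, and neither involves $E_m^k$. The default $b=0$ gives the plain average and the usual random scaling matrix. A positive $b$ can be used when the schedules are known to grow at least like $m^b$, in the sense of Assumption 3.3.

### 2.2 Related Work

Asymptotic normality of averaged SGD goes back to Ruppert (1988) and Polyak and Juditsky (1992). Lee et al. (2022) brought the normalizer of Kiefer, Vogelsang and Bunzel (2000) to SGD. The critical values of its limit were computed by Abadir and Paruolo (1997). After Li et al. (2021), Gu and Chen (2024) treated decentralized networks with a growing number of clients. Bonnerjee, Karmakar and Wu (2025) obtained Berry–Esseen bounds and strong approximations for a fixed synchronization period.

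Under time-varying variance, the Kiefer–Vogelsang–Bunzel statistic is not pivotal (Demetrescu, Hanck and Kruse, 2016; Casini, 2021). Proposed remedies include estimating the variance profile and bootstrapping. For change-point tests, Heinrichs and Mies (2026) construct self-normalized statistics that remain pivotal. Casini (2021) discusses simulations in which the uncorrected test is conservative. To our knowledge, (1) is the first theorem that identifies a nonparametric class of profiles on which the uncorrected test keeps its nominal level.

The closest result in spirit is due to Bakirov and Székely (2006). They showed that Student's test is conservative for independent normal variables with unequal variances, at two-sided levels up to about 8.3%. Ibragimov and Müller (2010) built a method on this fact by splitting the sample into a fixed number of groups. Student's statistic ignores the order of the variances. Random scaling depends on that order, and a shape condition is needed.

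Our proof borrows two tools. The first is an integral formula for Gaussian quadratic forms with one positive eigenvalue, also used by Bakirov and Székely. The second is conjugation by the torsion, or landscape, function $u$, together with the metric $ds/\sqrt u$ (Filoche and Mayboroda, 2012; Arnold et al., 2016).

## 3 Statistical Estimation with Unknown Schedules

We first list the assumptions.

**Assumption 3.1 (Objective).** Each $f_k$ is differentiable and $\mu$-strongly convex, and
$$\mathbb E\|\nabla f_k(\boldsymbol x;\xi)-\nabla f_k(\boldsymbol x';\xi)\|^2\le L^2\|\boldsymbol x-\boldsymbol x'\|^2.$$
Near $\boldsymbol x^*$, the Hessian of $f$ exists and satisfies $\|\nabla^2f(\boldsymbol x)-\boldsymbol G\|\le L'\|\boldsymbol x-\boldsymbol x^*\|$, where $\boldsymbol G=\nabla^2f(\boldsymbol x^*)$.

**Assumption 3.2 (Gradient noise).** The stochastic gradients are unbiased. Each $\boldsymbol S_k=\operatorname{Cov}(\nabla f_k(\boldsymbol x^*;\xi))$ is finite and positive definite.

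Assumption 3.1 is taken from Li et al. (2021). Only second moments of the noise are required.

**Assumption 3.3 (Concave schedules).** For each $k$, there is a continuous, nondecreasing, concave function $e_k:[0,\infty)\to(0,\infty)$ such that $E_m^k\sim w_m\,e_k(W_m)$ as $m\to\infty$.

For $b=0$, this simply says $E_m^k\sim e_k(m)$. The functions $e_k$ are unknown and may differ across clients. Rounding a diverging schedule, or changing finitely many terms, does not affect the assumption.

**Assumption 3.4 (Step sizes).** We have $\gamma_m=\gamma m^{-\alpha}$ with $\gamma>0$ and $\alpha\in(1/2,1)$, and $\min_kE_m^k=o(m^{2\alpha-1})$.

Assumption 3.4 restricts only the slowest client. For a common schedule, it is the first of the two limits in Assumption 3.4(iv) of Li et al. (2021). We do not need their second limit, which together with the first forces $\beta<1/3$ when $E_m\asymp m^\beta$. Table 1 gives examples.

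**Table 1.** Admissible schedules. Clients may follow different rows, and the restriction on $\alpha$ comes from the slowest client.

| $E_m^k$, up to a constant factor | Weight exponent | Step exponent |
|---|---|---|
| $1$ | $b=0$ | $1/2<\alpha<1$ |
| $\ln^\beta m$ or $\ln^\beta\ln m$, $\beta>0$ | $b=0$ | $1/2<\alpha<1$ |
| $m^\beta$, $0<\beta<1$ | $0\le b\le\beta$ | $(1+\beta)/2<\alpha<1$ |

A *clock* is the distribution function $F$ of a probability measure on $[0,1]$. Let $\mathcal C$ be the weak closure of the clocks with density $1/E$, where $E$ is positive, continuous, nondecreasing and concave on $[0,1]$. For any clock, put
$$
U_F=\Big(\int_0^1\big(B(F(s))-sB(1)\big)^2ds\Big)^{1/2}.
$$
Fix a coordinate $j$, and define
$$
\sigma_k^2=p_k^2(\boldsymbol G^{-1}\boldsymbol S_k\boldsymbol G^{-1})_{jj},\qquad v_m=w_m^2\sum_k\frac{\sigma_k^2}{E_m^k},\qquad\Sigma_T=\sum_{m\le T}v_m.
$$

**Theorem 3.1 (Gaussian approximation).** *Let Assumptions 3.1–3.4 hold. Every sequence of horizons $T\to\infty$ has a subsequence along which, for some $F\in\mathcal C$,*
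$$
\frac{W_T}{\sqrt{\Sigma_T}}\Big(\bar y_{T,j}-x_j^*,\ \sqrt{\widehat V_{T,jj}}\Big)\xrightarrow{d}\big(B(1),U_F\big).
$$
*If all the $e_k$ are constant, then $F(s)=s$.*

In particular, the estimator is asymptotically normal. Suppose the clients share a schedule $E_m\sim Cm^b$, and let $t_T=\sum_{m\le T}E_m$. Then $\Sigma_T/W_T^2\sim t_T^{-1}\sum_k\sigma_k^2$, so matching the weights to the schedule removes the variance factor $\nu$ of Li et al. (2021).

The difficulty lies in the normalizer. The clock $F$ is unknown and may vary with the subsequence. Moreover, $U_F$ is in general not independent of $B(1)$.

## 4 Statistical Inference with Unknown Schedules

### 4.1 Random Scaling without the Schedule

Write $P_F(c)=\mathbb P(|B(1)|>cU_F)$, and write $P_0(c)$ for the uniform clock $F(s)=s$. The classical critical values solve $P_0(c)=0.10$ and $P_0(c)=0.05$. They are $5.323$ and $6.747$ to three decimals.

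**Theorem 4.1 (Comparison inequality).** *For every $c\ge5.3$,*
$$\max_{F\in\mathcal C}P_F(c)=P_0(c).$$

Thus the constant schedule is exactly least favorable. Combining this with Theorem 3.1 gives the confidence interval.

**Corollary 4.1.** *Under Assumptions 3.1–3.4, for every $c\ge5.3$,*
$$
\liminf_{T\to\infty}\mathbb P\Big(|\bar y_{T,j}-x_j^*|\le c\sqrt{\widehat V_{T,jj}}\Big)\ge1-P_0(c).
$$
*If all the $e_k$ are constant, the coverage converges to $1-P_0(c)$.*

The last statement shows that no smaller critical value is valid over the class.

The cost in length is modest. We have $\mathbb EU_F^2=\int(\frac13-s+s^2)\,dF(s)\le\frac13$, compared with $\frac16$ for the uniform clock. Relative to the standard error, the limiting root-mean-square length is therefore at most $\sqrt2$ times the classical one. For $E_m\asymp m^{1/3}$ and $b=0$, the factor is $\sqrt{1.1}$.

The law of $(B(1),U_F)$ is unchanged when the variance profile is reversed in time. Hence Theorem 4.1 also covers the Kiefer–Vogelsang–Bunzel test for a mean whenever the limiting variance profile has a concave reciprocal that is monotone in either direction.

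### 4.2 The Role of the Conditions

Neither the shape restriction nor the level restriction can be removed.

**Proposition 4.1.**

1. *Let $F_\epsilon$ have the decreasing density $1+\epsilon(\frac13-s^2)$. For every $c>0$, we have $P_{F_\epsilon}(c)>P_0(c)$ for all sufficiently small $\epsilon>0$.*
2. *If $F$ puts equal masses at $\frac16,\frac12,\frac56$, then $P_F(6.747)>0.076$.*
3. *There is an $F\in\mathcal C$ with $P_F(c)=1$ for all $c<\sqrt3$.*

Part 1 corresponds to an increasing, slightly convex schedule. Part 2 shows that Theorem 4.1 cannot follow from any bound that holds for all variance profiles.

### 4.3 Random Scaling with a Misspecified Schedule

Now suppose the server uses the interval of Li et al. (2021) for the nominal schedule $E_m=\lceil m^\beta\rceil$, with $0<\beta<1$. This interval is centered at the plain average. Its squared normalizer is the average of $(n/T)^2(\bar y_{n,j}-\bar y_{T,j})^2$ with weights proportional to $1/E_n$. Its critical value is a quantile of $|t^*(\beta)|$, where
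$$
t^*(\beta)=B(1)\Big/\Big(\int_0^1\big(B(s)-s^{1/(1-\beta)}B(1)\big)^2ds\Big)^{1/2}.
$$

**Proposition 4.2.** *Let Assumptions 3.1, 3.2 and 3.4 hold. Suppose $E_m^1\equiv1$, while the other clients follow the nominal schedule. For every $\beta\in(0,1)$ and every nominal level in $(0,1)$, the coverage of this interval converges to a value strictly below the nominal level.*

This situation is outside the assumptions of Li et al. (2021). It is covered by Corollary 4.1 with $b=0$.

## 5 Conclusion and Future Work

A server can form valid confidence intervals from Local SGD without knowing how many local steps the clients take, provided the schedules are concave. The classical critical values suffice at confidence levels of 90% and above, and they cannot be lowered.

Several questions remain. The best threshold in Theorem 4.1 lies in $[\sqrt3,5.3]$, and we have not determined it. Our intervals concern one coordinate, or by the same proof one linear combination. Joint Wald regions would need a matrix version of the inequality. Finally, the coverage guarantee is asymptotic in $T$, and we have not studied its finite-sample accuracy.

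# Appendix

## A Proofs for the Comparison Inequality

### A.1 Main Proof

We first reduce Theorem 4.1 to a statement about a differential equation.

**Lemma A.1.** *If $c^2>12$, then $\mathbb P(|B(1)|=cU_F)=0$ for every clock $F$, and $F\mapsto P_F(c)$ is weakly continuous.*

Let $F$ have a positive continuous density $q$. For $z>0$, define $u$ and $\phi$ on $[0,1]$ by
$$
-u''+zqu=1,\quad u'(0)=u'(1)=0;\qquad\phi''=zq\phi,\quad\phi(0)=1,\quad\phi'(0)=0.
$$
Set
$$
\tau=\int_0^1u,\qquad\Delta=\phi'(1),\qquad\kappa=\frac z\tau\int_0^1qu^2=1-\frac1\tau\int_0^1u'^2 .
$$
The maximum principle gives $1/(z\max q)\le u\le1/(z\min q)$. Differentiating the resolvent gives $d\tau/dz=-\int qu^2$. Hence $r=\tau^{-1/2}$ increases from $0$ to $\infty$ with $z$, and we may regard $\kappa$ and $\Delta$ as functions of $r$.

**Lemma A.2 (Exact tail).** *For every $c>0$,*
$$
P_F(c)=\frac{2c}\pi\int_c^\infty\frac{dr}{\sqrt{\kappa^2\Delta\,(r^2-c^2)}}.\tag{3}
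$$

For $q\equiv1$, we have $z=r^2$, $\kappa=1$ and $\Delta=r\sinh r$. So it suffices to prove
$$
\kappa^2\Delta\ge r\sinh r\qquad\text{for }r\ge5.3.\tag{4}
$$
By Lemma A.1, we may assume that $1/q$ is a positive concave polynomial with strictly positive derivative on $[0,1]$. Indeed, Bernstein approximation preserves positivity, monotonicity and concavity, and we can add $\epsilon s$ and renormalize.

Fix $r\ge5.3$ and rescale to $[0,r]$. Replace $u$ by $r^2u(\cdot/r)$ and $\phi$ by $\phi(\cdot/r)$, and put $E=r^2/(zq(\cdot/r))$. Then $E>0$, $E'>0$, $E''\le0$, and
$$
-u''+u/E=1,\quad u'(0)=u'(r)=0,\quad\int_0^ru=r,\quad\phi''=\phi/E,\quad\kappa=1-\frac1r\int_0^ru'^2.\tag{5}
$$
All these functions are analytic. The goal (4) becomes
$$\kappa^2\phi'(r)\ge\sinh r.$$

Write $y=u'$, $h=r/2$, $u_0=u(0)$ and $u_1=u(r)$. We also use the time scale
$$
t(s)=\int_0^su^{-1/2},\qquad A=t(r),\qquad\lambda(t(s))=\log u(s).
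$$
Concavity of $E$ enters only through the next lemma.

**Lemma A.3 (Shape of the torsion function).**

1. *The function $y$ is positive on $(0,r)$. For some $s_1\le h$, it is increasing and concave on $[0,s_1]$ and decreasing on $[s_1,r]$.*
2. *We have $u_0+u_1\le2\le2u(h)$.*
3. *We have $\lambda(t)+\lambda(A-t)\ge\log(u_0u_1)$ for all $t\in[0,A]$.*

The rest of the proof has four parts.

**Part 1: A lower bound for $\phi'(r)$.** Let $\Phi(s)=\int_0^s\phi$. By (5), $(\phi'u-\phi u')'=\phi$, so $\phi'u-\phi u'=\Phi$. Therefore
$$
\Phi'=u\cdot(\phi/u),\qquad(\phi/u)'=u^{-2}\Phi,\qquad\Phi(r)=u_1\phi'(r).
$$
Iterate this linear system from $\Phi(0)=0$ and $(\phi/u)(0)=1/u_0$, and substitute $ds=\sqrt u\,dt$. This gives
$$
u_0u_1\phi'(r)=\sum_{n\text{ odd}}\int_{0<t_1<\dots<t_n<A}\exp\Big(\frac32\sum_{i=1}^n(-1)^{i-1}\lambda(t_i)\Big)\,dt_1\cdots dt_n.
$$
These simplices have total volume $\sinh A$. Normalize this volume to a probability measure on configurations of points.

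A point of odd index has an even number of points on each side. Such points therefore have intensity $\cosh t\cosh(A-t)/\sinh A$. Likewise, points of even index have intensity $\sinh t\sinh(A-t)/\sinh A$. The mean of the exponent is thus
$$
\frac32\int_0^A\lambda(t)\frac{\cosh(A-2t)}{\sinh A}\,dt.
$$
The weight here is a probability density symmetric about $A/2$. By Lemma A.3(3), the mean is at least $\frac34\log(u_0u_1)$. Jensen's inequality yields
$$
\phi'(r)\ge(u_0u_1)^{-1/4}\sinh A.\tag{6}
$$

**Part 2: A lower bound for $A$.** Let $\delta=u_1-1$. By Lemma A.3, $0<\delta<1$. Let $\bar u$ be the affine function with $\bar u(0)=1-\delta$ and $\bar u(r)=1+\delta$.

The difference $u-\bar u$ has integral zero, is nonpositive at $0$, and vanishes at $r$. Since $y$ is unimodal and vanishes at both ends, $u-\bar u$ decreases, then increases, then decreases. So it is first nonpositive and then nonnegative. As $\bar u^{-3/2}$ is decreasing, $\int\bar u^{-3/2}(u-\bar u)\le0$. Convexity of $x\mapsto x^{-1/2}$ now gives
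$$
A=\int_0^ru^{-1/2}\ge\int_0^r\bar u^{-1/2}\ge r\Big(1+\frac{\delta^2}8\Big).\tag{7}
$$
The last step uses the series of $(1+x)^{-1/2}$, whose even coefficients are positive.

**Part 3: A lower bound for $\kappa$.** Put $Y=y(h)$ and $R=u_1-u_0$. Since $y'(h)\le0$, we have $E(h)\ge u(h)\ge1$. On $[h,r]$, therefore,
$$
y''=\frac yE-\frac{uE'}{E^2}\le y.
$$
The maximum principle gives $y(s)\ge Y\sinh(r-s)/\sinh h$ on $[h,r]$, with equality at $s=h$. Hence
$$
-y'(h)\le Y\coth h,\qquad u_1-u(h)\ge Y\tanh(h/2).\tag{8}
$$
For $s\le h$, monotonicity of $E$ gives
$$
-y'(s)\le1-\frac{u(s)}{E(h)}=-y'(h)+\frac{u(h)-u(s)}{E(h)}\le Y\coth h+u(h)-u(s).
$$
Multiply by $2y$, integrate from $s$ to $h$, and take square roots. We obtain
$$
y(s)\le Y\coth h+u(h)-u(s),\qquad s\le h.\tag{9}
$$

Let $s_0\le s_1$ be the first point at which $y=Y$, and put $D=u(h)-u(s_0)$. Outside $[s_0,h]$ we have $y\le Y$. Using (9) on $[s_0,h]$,
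$$
\int_0^ry^2\,ds=\int y\,du\le YR\coth h+D^2/2.\tag{10}
$$
Concavity of $y$ on $[0,s_0]$ and (8) give
$$R\ge Ys_0/2+D+Y\tanh(h/2).$$
Also $D\ge Y(h-s_0)$, so $Ys_0\ge\max(0,Yh-D)$. Since $h\ge2.65$, we have $\tanh(h/2)\ge0.86$ and $\coth h\le1.011$. Thus
$$
D+0.86Y\le R,\qquad D/2+2.18Y\le R.
$$
These constraints place $(Y,D)/R$ in the polygon with vertices $(0,0)$, $(0,1)$, $(1/2.18,0)$ and $(2/7,132/175)$. The convex function $1.011\,Y/R+D^2/(2R^2)$ is at most $0.574$ at each vertex. By (5) and (10),
$$
\kappa\ge1-0.574R^2/r\ge1-0.434\,(R/2)^2.\tag{11}
$$

**Part 4: Combining the bounds.** Put $a=R/2$ and $\theta=1-(u_0+u_1)/2\ge0$. Then $a<1-\theta$, $\delta=a-\theta$ and $u_0u_1=(1-\theta)^2-a^2$. Since $A\ge r$, we have $\log(\sinh A/\sinh r)\ge A-r$. Also $r/8\ge0.645$. Hence (6), (7) and (11) give
$$
\log\frac{\kappa^2\phi'(r)}{\sinh r}\ge\Psi(a,\theta):=-\frac14\log\big((1-\theta)^2-a^2\big)+0.645(a-\theta)^2+2\log(1-0.434a^2).
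$$
For $0\le\theta<1-a$,
$$
\partial_\theta\Psi=\frac{1-\theta}{2((1-\theta)^2-a^2)}-1.29(a-\theta)\ge\frac1{2(1-a^2)}-1.29a\ge0,
$$
because $a(1-a^2)\le2/(3\sqrt3)<1/2.58$. So it is enough to treat $\theta=0$.

With $x=a^2\in[0,1)$,
$$
\Psi(a,0)=0.645x+\sum_{n\ge1}\Big(\frac14-2(0.434)^n\Big)\frac{x^n}n\ge x\big(0.027-0.064x+0.028x^2+0.044x^3\big).
$$
The inequalities $x^2\ge x-\frac14$ and $x^3\ge\frac34x-\frac14$ show that the last bracket is at least $0.009-0.003x>0$. This proves (4). The uniform clock belongs to $\mathcal C$, so Theorem 4.1 follows. ∎

### A.2 Proof of Lemma A.1

Let $X=B\circ F$. Then $X(v)-vX(1)=\int(\mathbf 1_{s\le v}-v)\,dX(s)$. Define the positive semidefinite kernel
$$
H(s,t)=\int_0^1(\mathbf 1_{s\le v}-v)(\mathbf 1_{t\le v}-v)\,dv=\frac13-\max(s,t)+\frac{s^2+t^2}2.
$$
The spectral theorem gives
$$
Q:=c^{-2}B(1)^2-U_F^2=\sum_i\ell_iZ_i^2.\tag{12}
$$
Here the $Z_i$ are independent standard normal variables. The $\ell_i$ are the eigenvalues of the trace-class operator on $L^2(dF)$ with kernel $c^{-2}-H$.

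Since $H(s,s)\ge1/12$, we have $\mathbb EQ<0$ when $c^2>12$. Some $\ell_i$ is then nonzero, so $Q$ has no atoms. If $F_n\to F$ weakly, then $F_n\to F$ almost everywhere, and $U_{F_n}\to U_F$ almost surely by bounded convergence. Continuity of $P_F(c)$ follows. ∎

### A.3 Proof of Lemma A.2

We first show that the Fredholm determinant on $L^2(dF)$ satisfies
$$
\det\big(I+z(H+a)\big)=\Delta\cdot(a+\tau),\qquad a\in\mathbb R.\tag{13}
$$
The left side equals
$$
1+\sum_{n\ge1}z^n\int_{s_1<\dots<s_n}\det[H(s_i,s_l)+a]\,dF(s_1)\cdots dF(s_n).
$$
In each matrix, take successive differences of the rows and of the columns. Then $a$ remains only in the first entry, and the complementary minor is diagonal with entries $s_{i+1}-s_i$. So the determinant is affine in $a$, with slope
$$
\sum_{n\ge1}z^n\int_{s_1<\dots<s_n}\prod_{i<n}(s_{i+1}-s_i)\,dF(s_1)\cdots dF(s_n).
$$
This is the Picard series of $\phi'(1)=\Delta$.

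Next, $H$ is the Neumann Green function of $-d^2/ds^2$ on functions of mean zero. Hence $u-\tau=-z\int H(\cdot,t)u(t)\,dF(t)$. Integrating the equation for $u$ also gives $z\int u\,dF=1$. Thus $u$ lies in the kernel of $I+z(H-\tau)$, and the determinant vanishes at $a=-\tau$. This proves (13).

Taking $a=-c^{-2}$ gives
$$\prod_i(1-z\ell_i)=\Delta\cdot(\tau-c^{-2}).$$
At most one $\ell_i$ is positive, because the constant kernel has rank one. The product vanishes at the point $z_0$ where $r=c$, so there is exactly one positive eigenvalue, $\ell_0=1/z_0$. Put $\omega_i=-z_0\ell_i$ for $i\ge1$.

Craig's (1991) formula states that, for $v\ge0$,
$$
\mathbb P(Z_0^2>v)=\frac1\pi\int_1^\infty\frac{e^{-\theta v/2}}{\theta\sqrt{\theta-1}}\,d\theta.\tag{14}
$$
Apply it with $v=\sum_{i\ge1}\omega_iZ_i^2$, take expectations, and put $z=\theta z_0$. We get
$$
P_F(c)=\frac1\pi\int_1^\infty\frac{d\theta}{\theta\sqrt{(\theta-1)\prod_{i\ge1}(1+\theta\omega_i)}}=\frac1\pi\int_{z_0}^\infty\frac{dz}{z\sqrt{\Delta\,(c^{-2}-\tau)}}.\tag{15}
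$$
Finally, $\tau=r^{-2}$ and $dz/z=2\,dr/(\kappa r)$, which gives (3). ∎

### A.4 Proof of Lemma A.3

We use the following reflection lemma once in each time scale.

**Lemma A.4.** *Let $g$ be analytic on $[0,N]$, with $g(0)=g(N)=0$. Suppose it strictly increases on $[0,t_1]$ and strictly decreases on $[t_1,N]$. Suppose also that $g''(t_-)\le g''(t_+)$ whenever $t_-<t_1<t_+$ and $g(t_-)=g(t_+)$. Then $t_1\le N/2$, and $g(t)\ge g(N-t)$ for $t\le N/2$.*

*Proof.* Let $M=g(t_1)$, and write $\{g\ge v\}=[t_-(v),t_+(v)]$ for $0\le v\le M$. Since $g'(t_1)=0$,
$$
\tfrac12g'(t_\pm(v))^2=-\int_v^Mg''(t_\pm(w))\,dw.
$$
Hence $|g'(t_-(v))|\ge|g'(t_+(v))|$. The derivative has finitely many zeros, so integrating the reciprocals gives $t_-(v)\le N-t_+(v)$. Taking $v=M$ gives $t_1\le N/2$. If $t\le N/2$ and $N-t\in[t_-(v),t_+(v)]$, then $t$ lies in this interval too. ∎

**Shape of $y$.** Put $\psi=u/E=1+y'$. Then
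$$
E\psi'=Ey''=y-\psi E',\qquad(E^2\psi')'=E(\psi-1)-uE''.\tag{16}
$$
At a nonpositive interior minimum of $y$, the first identity would give $y''<0$. So $y>0$ on $(0,r)$.

Suppose $\psi\ge1$ and $\psi'>0$ at some point. By the second identity, both inequalities persist up to $r$. This contradicts $E(r)\psi'(r)=-\psi(r)E'(r)<0$. Thus $\psi'\le0$ wherever $\psi\ge1$. It follows that $\{\psi>1\}$ is an initial interval $[0,s_1)$. On this interval $y$ is increasing and concave. After it, $y$ is nonincreasing, and strictly decreasing by analyticity.

**Reflection in $s$.** Let $s_-<s_1<s_+$ satisfy $y(s_-)=y(s_+)$. The quantity $\psi E'-y$ is nonnegative at $s_-$. It is also at least as large at $s_-$ as at $s_+$, because $\psi(s_-)\ge1\ge\psi(s_+)$ and $E'$ is nonincreasing. Since $E(s_-)\le E(s_+)$, (16) gives $y''(s_-)\le y''(s_+)$.

By Lemma A.4, $s_1\le h$, and $u(s)+u(r-s)$ is nondecreasing on $[0,h]$. Its average there is $2$. This proves statements 1 and 2.

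**Reflection in $t$.** Use dots for derivatives in $t$. Put $\eta=\dot\lambda=y/\sqrt u$ and $\varrho=E'/\sqrt E$. Then $\varrho$ is positive and nonincreasing, and $\eta$ is nonnegative and vanishes at both ends. Direct differentiation gives
$$\dot\eta=\psi-1-\eta^2/2,\qquad\dot\psi=\psi\eta-\varrho\psi^{3/2}.$$
Therefore
$$
\ddot\eta=\eta\,(1+\eta^2/2)-\varrho\,(1+\eta^2/2+\dot\eta)^{3/2}.\tag{17}
$$
At a critical point of $\eta$, the sign of $\ddot\eta$ is that of $\chi(\eta)-\varrho$, where $\chi(v)=v/\sqrt{1+v^2/2}$ is strictly increasing.

If $\eta$ were not unimodal, it would have an interior local minimum $t_2$ followed by a higher interior local maximum $t_3$. Then
$$
\varrho(t_2)\le\chi(\eta(t_2))<\chi(\eta(t_3))\le\varrho(t_3),
$$
which is impossible. So $\eta$ is unimodal, and it is strictly monotone on each side by analyticity.

At equal heights of $\eta$, both $\varrho$ and $\dot\eta$ are at least as large on the rising side as on the falling side. By (17), Lemma A.4 applies to $\eta$. Hence $\lambda(t)+\lambda(A-t)$ is nondecreasing on $[0,A/2]$, which proves statement 3. ∎

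## B Proofs of Theorem 3.1 and Corollary 4.1

Write $\boldsymbol d_m=\bar{\boldsymbol x}_m-\boldsymbol x^*$, $a_m=\mathbb E\|\boldsymbol d_m\|^2$ and $\underline e_m=w_m\min_ke_k(W_m)$. Then $\underline e_m\asymp\min_kE_m^k$ and $v_m\asymp w_m^2/\underline e_m$. Each $e_k(t)/t$ is nonincreasing, so $1\le\underline e_{m+1}/\underline e_m\le1+O(1/m)$. Monotonicity of $\underline e_m$ and Assumption 3.4 give
$$
\Sigma_m\gtrsim mv_m,\qquad\Sigma_T\to\infty,\qquad\sum_{m\le T}w_m\gamma_m=o(\sqrt{\Sigma_T}).\tag{18}
$$

**Part 1: Mean square error.** Let $D_i$ be the $L^2$ norm of $\boldsymbol x^k_{m,i}-\bar{\boldsymbol x}_m$. Assumptions 3.1 and 3.2 give
$$
D_{i+1}\le D_i+\frac{\gamma_m}{E_m^k}\big(C+L\sqrt{a_m}+LD_i\big).
$$
Hence $D_i\lesssim\gamma_m(1+\sqrt{a_m})$, uniformly in $i\le E_m^k$. Decompose the update as
$$
\boldsymbol d_{m+1}=\boldsymbol d_m-\gamma_m\big(\nabla f(\bar{\boldsymbol x}_m)+\boldsymbol\varepsilon_m+\boldsymbol\zeta_m+\boldsymbol\delta_m\big),\qquad\boldsymbol\varepsilon_m=\sum_k\frac{p_k}{E_m^k}\sum_i\nabla f_k(\boldsymbol x^*;\xi^k_{m,i}).\tag{19}
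$$
Here $\boldsymbol\zeta_m$ is the conditionally centered change in the last average when $\boldsymbol x^*$ is replaced by $\bar{\boldsymbol x}_m$. The term $\boldsymbol\delta_m$ is the further change when $\bar{\boldsymbol x}_m$ is replaced by the local iterates.

The $\boldsymbol\varepsilon_m$ are independent and centered, and the $\boldsymbol\zeta_m$ are martingale differences. Moreover,
$$
\mathbb E\|\boldsymbol\varepsilon_m\|^2\lesssim1/\underline e_m,\qquad\mathbb E\|\boldsymbol\zeta_m\|^2\lesssim a_m,\qquad\mathbb E\|\boldsymbol\delta_m\|^2\lesssim\gamma_m^2(1+a_m).
$$
Square (19), and use strong convexity and Young's inequality. For large $m$,
$$
a_{m+1}\le(1-\mu\gamma_m)a_m+C\gamma_m^3+C\gamma_m^2/\underline e_m.
$$
Assumption 3.4 gives $\gamma_m\lesssim1/\underline e_m$, so the last term absorbs the cubic one. Successive terms of $\gamma_m/\underline e_m$ have ratio $1-O(1/m)=1-o(\gamma_m)$. Induction therefore gives $a_m\lesssim\gamma_m/\underline e_m$.

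**Part 2: Linearization.** Let $\boldsymbol r_m=\nabla f(\bar{\boldsymbol x}_m)-\boldsymbol G\boldsymbol d_m$. Assumption 3.1 implies $\|\boldsymbol r_m\|\lesssim\|\boldsymbol d_m\|^2$. By (19),
$$
W_n(\bar y_{n,j}-x_j^*)=M_n+R_n'+R_n'',\qquad M_n=-\sum_{m\le n}w_m(\boldsymbol G^{-1}\boldsymbol\varepsilon_m)_j,
$$
where $R_n'$ and $R_n''$ are the $j$-th coordinates of
$$
\boldsymbol G^{-1}\sum_{m\le n}w_m\Big(\frac{\boldsymbol d_m-\boldsymbol d_{m+1}}{\gamma_m}-\boldsymbol\zeta_m\Big)\qquad\text{and}\qquad-\boldsymbol G^{-1}\sum_{m\le n}w_m(\boldsymbol\delta_m+\boldsymbol r_m).
$$
Part 1 and (18) give $\mathbb E\max_{n\le T}|R_n''|=o(\sqrt{\Sigma_T})$. The martingale part of $R_n'$ has variance $\lesssim\sum_{m\le T}\gamma_mv_m=o(\Sigma_T)$.

For the remaining part, (18) gives $(w_m/\gamma_m)\sqrt{a_m}\lesssim m^{(\alpha-1)/2}\sqrt{\Sigma_m}$. Summation by parts then bounds its $L^2$ norm by a constant times
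$$
n^{(\alpha-1)/2}\sqrt{\Sigma_n}+\sum_{m\le n}m^{(\alpha-3)/2}\sqrt{\Sigma_m}.
$$
Since $\alpha<1$ and $\Sigma_T\to\infty$, this is $o(\sqrt{\Sigma_T})$ uniformly in $n\le T$. Consequently, for any deterministic probability weights $\rho_{n,T}$,
$$
\sum_{n\le T}\rho_{n,T}(R_n'+R_n'')^2=o_{\mathbb P}(\Sigma_T).\tag{20}
$$
This includes the unit mass at $n=T$.

**Part 3: The clock.** Define
$$
e(t)=\Big(\sum_k\frac{\sigma_k^2}{e_k(t)}\Big)^{-1}=\min_{\sum_k\theta_k=1}\ \sum_k\frac{\theta_k^2\,e_k(t)}{\sigma_k^2}.
$$
The second expression shows that $e$ is concave and nondecreasing. Since $W_m/W_{m-1}\to1$, we have $v_m\sim\int_{W_{m-1}}^{W_m}dt/e(t)$.

Put $s_n=W_n/W_T$. The mesh of this grid tends to zero, and $\Sigma_T\to\infty$. So the measures with mass $v_n/\Sigma_T$ at $s_n$ have the same weak limit points as the measures with density proportional to $1/e(sW_T)$. Every such limit lies in $\mathcal C$, and it is uniform if $e$ is constant. Pass to a subsequence with limit $F$.

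**Part 4: The limit.** We use Prokhorov's (1956) invariance principle. It states that, for an array of independent centered variables satisfying Lindeberg's condition, the standardized partial sums converge to $B$ in $C[0,1]$ when interpolated at their cumulative variances.

Apply it to the individual centered gradients that make up $M_T$, ordered by round. They are multiples of variables drawn from $K$ fixed square-integrable laws, and the coefficients $w_m/E_m^k$ are bounded. As $\Sigma_T\to\infty$, Lindeberg's condition holds. Hence $M_n/\sqrt{\Sigma_T}=B_T(\Sigma_n/\Sigma_T)$ for processes $B_T\Rightarrow B$.

By (2) and (20),
$$
W_T\sqrt{\widehat V_{T,jj}}=\Big(\sum_{n\le T}(s_n-s_{n-1})(M_n-s_nM_T)^2\Big)^{1/2}+o_{\mathbb P}(\sqrt{\Sigma_T}).
$$
The step function equal to $\Sigma_n/\Sigma_T$ on $(s_{n-1},s_n]$ converges to $F$ almost everywhere. Skorokhod representation and bounded convergence now prove Theorem 3.1.

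Along this subsequence, Lemma A.1 shows that the coverage tends to $1-P_F(c)$. Theorem 4.1 then gives Corollary 4.1. ∎

## C Proofs of Propositions 4.1 and 4.2

### C.1 Proof of Proposition 4.1

**Statement 1.** Let $g(s)=\frac13-s^2$, so that $\int_0^1g=0$. For the density $1+\epsilon g$ on $[0,1]$, put $\Lambda_\epsilon(r)=\kappa^2\Delta/(r\sinh r)$.

At $\epsilon=0$, the function $u$ is constant, so $\partial_\epsilon\tau=-z\int gu^2=0$. For fixed $r$, it follows that $z=r^2+O(\epsilon^2)$. Also $\kappa=1-O(\epsilon^2)$, since $u'=O(\epsilon)$. Variation of constants gives
$$\partial_\epsilon\Delta\big|_{\epsilon=0}=r^2\int_0^1g(s)\cosh(rs)\cosh(r-rs)\,ds.$$
Thus
$$
\partial_\epsilon\log\Lambda_\epsilon(r)\big|_{\epsilon=0}=\frac r{2\sinh r}\int_0^1g(s)\cosh(r-2rs)\,ds<0.
$$
The sign follows from Chebyshev's integral inequality, since the symmetrization of $g$ about $\frac12$ is $\frac1{12}-(s-\frac12)^2$.

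The bounds on $u$ in Section A.1 give $zq\le r^2(1+\epsilon)/(1-\epsilon)$. Since $\Delta$ increases with $zq$ and $\kappa\le1$, we get $\log\Lambda_\epsilon(r)\le C\epsilon(1+r)$ for $\epsilon\le\frac12$. Now use $\Lambda^{-1/2}-1\ge-\frac12\log\Lambda$ and Fatou's lemma in (3). This gives
$$\liminf_{\epsilon\downarrow0}\frac{P_{F_\epsilon}(c)-P_0(c)}\epsilon>0.$$

**Statement 2.** On the three atoms, the operator with kernel $H$ has matrix
$$
\frac1{108}\begin{pmatrix}7&-1&-5\\-1&3&-1\\-5&-1&7\end{pmatrix}.
$$
Its eigenvalue on the constants is $1/108$, and its other eigenvalues are $1/9$ and $1/27$. By (12), $P_F(c)=\mathbb P(Z_0^2>\omega_1Z_1^2+\omega_2Z_2^2)$, where $\omega_1$ and $\omega_2$ have average $\bar\omega=8c^2/(108-c^2)$. At $c=6.747$, we have $\bar\omega<5.83$.

Since $(1+\theta\omega_1)(1+\theta\omega_2)\le(1+\theta\bar\omega)^2$, formula (14) gives
$$
P_F(c)\ge\mathbb P\big(Z_0^2>\bar\omega(Z_1^2+Z_2^2)\big)=1-\sqrt{\bar\omega/(1+\bar\omega)}>0.076.
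$$

**Statement 3.** The clocks with density proportional to $1/(s+\epsilon)$ converge to the unit mass at $0$. For this limit, $U_F^2=B(1)^2/3$. ∎

### C.2 Proof of Proposition 4.2

Assumption 3.3 holds with $b=0$. Since $v_m\to\sigma_1^2$, the limiting clock is uniform. Let $B^\circ(s)=B(s)-sB(1)$, which is independent of $B(1)$, and let $\rho(s)=(1-\beta)s^{-\beta}$. By (20) and Part 4 of Appendix B, the miscoverage at a critical value $c$ converges to
$$
\widetilde P(c)=\mathbb P\Big(B(1)^2>c^2\int_0^1\rho\,(B^\circ)^2\Big).
$$

For $r>0$, tilt the law of $B^\circ$ by $\exp(-\frac{r^2}2\int(B^\circ)^2)$. The tilted process is centered Gaussian, and its covariance is the Dirichlet Green function of $-d^2/ds^2+r^2$. Its variance is
$$\Gamma(s)=\frac{\sinh(rs)\sinh(r-rs)}{r\sinh r},$$
which is symmetric about $\frac12$ and strictly decreasing in $|s-\frac12|$. On the other hand, $\rho(s)+\rho(1-s)$ is strictly increasing in $|s-\frac12|$. Hence $\int(\rho-1)\Gamma<0$. Jensen's inequality under the tilted law gives
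$$
\mathbb E\exp\Big(-\frac{r^2}2\int\rho\,(B^\circ)^2\Big)>\mathbb E\exp\Big(-\frac{r^2}2\int(B^\circ)^2\Big).
$$
By (14), $\widetilde P(c)>P_0(c)$ for all $c>0$.

The denominator of $t^*(\beta)$ is the $L^2$ norm of $B^\circ(s)+(s-s^{1/(1-\beta)})B(1)$. Anderson's (1955) inequality states that translating a symmetric convex set cannot increase its centered Gaussian measure. Applying it conditionally on $B(1)$ gives $\mathbb P(|t^*(\beta)|>c)\le P_0(c)$. Therefore
$$\widetilde P(c)>\mathbb P(|t^*(\beta)|>c)\qquad\text{for every }c>0,$$
and the right side is the nominal miscoverage. ∎
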